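# LINEARIZATION OF SYMMETRIC CONVEX UNDIVIDED INCLUSIONS, UNIFORMLY IN THE HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order discrete inclusions (DSIs) in $\mathbb R^n$ with state constraints and undivided endpoint constraints, whose data are compact, convex and symmetric about the origin. We prove that the feasible set lies between the trajectory set of a linear system and its dilation by $\Lambda_n=(2n+\sqrt n+1)^2$. The linear system has box-constrained inputs and no state or terminal constraints, and the factor does not depend on the horizon or on the data. The same estimate holds, with convex input sets, for bounded symmetric convex differential inclusions (DFIs) that satisfy a local viability condition. For time-invariant DSIs on the half-line starting at the origin, the linear system can be chosen time-invariant, and the best factor is then $(4+o(1))n^2$. For time-varying DSIs the best factor lies between $n/3$ and $\Lambda_n$.

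**Keywords:** Endpoint and state constraints, convex inclusion, linear feedback, infimal convolution, duality, Banach–Mazur distance.

**AMS Subject Classification:** 34A60, 49N15, 49M25, 52A21.

## 1. Introduction

Our subject is the set of feasible trajectories of the problem

$$\text{minimize } f(x(0),x(T)),\tag{1}$$
$$\text{(PC)}\qquad x'(t)\in F(x(t),t)\quad\text{a.e. }t\in[0,T],\tag{2}$$
$$(x(0),x(T))\in S,\tag{3}$$
$$x(t)\in D(t),\quad t\in[0,T].\tag{4}$$

Trajectories are absolutely continuous, and the graph of $F(\cdot,t):\mathbb R^n\rightrightarrows\mathbb R^n$ and the sets $S$, $D(t)$ are convex. Condition (3) is called undivided because it couples the two ends.

Mahmudov and Mastaliyeva [14], following the method of [13], approach (PC) through the discrete problem

$$\text{minimize } f(x_0,x_T),\tag{5}$$
$$\text{(PD)}\qquad x_{t+1}\in F(x_t,t),\quad t=0,\dots,T-1,\tag{6}$$
$$(x_0,x_T)\in S,\tag{7}$$
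$$x_t\in D_t,\quad t=1,\dots,T-1.\tag{8}$$

They derive optimality conditions and a dual problem for (PD), and carry them over to (PC) by refining the mesh. The difficulty comes from the constraints. The support function of the feasible set is an infimal convolution with one term for each constraint, and in the limit the adjoint function may jump. Neither complication arises for a linear system in which only the inputs are constrained.

We ask how far a convex inclusion can be from such a linear system. An estimate of this distance survives the passage from (PD) to (PC) only if it is independent of the number of steps.

Let $\Omega$ be the feasible set of (PD), with compact convex data symmetric about the origin. We construct matrices $K_t,H_t$ and parallelepipeds $U_t\subset\mathbb R^n$ such that the solution set $\Omega^{\rm lin}$ of

$$x_0\in U_0,\qquad x_{t+1}\in K_tx_t+H_tx_0+U_{t+1},\quad t=0,\dots,T-1,\tag{9}$$

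satisfies

$$\Omega^{\rm lin}\subset\Omega\subset\Lambda_n\,\Omega^{\rm lin},\qquad \Lambda_n=(2n+\sqrt n+1)^2.\tag{10}$$

Thus every solution of (9) satisfies (6)–(8) automatically, and every feasible trajectory solves (9) after division by $\Lambda_n$. In particular $\Omega$, whose dimension may be as large as $n(T+1)$, is a parallelepiped up to a factor depending on $n$ alone.

Kurzhanski and Filippova [11] represent the tubes of a state-constrained linear system as intersections of infinitely many unconstrained tubes, indexed by a matrix-valued parameter. In (10) a single unconstrained system gives both an inner and an outer estimate of the whole trajectory set. The substitution $u=Kx+v$ is standard in predictive control [4], but there the state constraints remain as coupled constraints on $v$. General estimates of the distance from a convex body to the cube, such as [8], give a power of the dimension and hence grow with $T$. Affine decision rules are optimal for a class of scalar robust control problems [2], and piecewise affine rules have guarantees that grow with the number of uncertain parameters [16]. Those results concern the response to disturbances rather than the shape of $\Omega$. We know of no earlier estimate of the form (10) that is uniform in $T$.

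The proof uses three earlier ideas. Boyd and Doyle [3] showed that the peak gain of a time-invariant system of order $n$ is at most $2n+1$ times its RMS gain. Proposition 3.1 adapts the underlying Hankel operator argument to time-varying systems. Goranci et al. [9], using [15], turn entrywise bounds for weighted least squares into uniform bounds by averaging over weights. Averaging would destroy the form (9), so we select one weight by the excess demand argument of equilibrium theory [5]. Finally, the basis we use is the classical innovations basis, or inner–outer factorization [6].

The sections are arranged as follows.

Section 2 fixes the assumptions and recalls two known results.

In Section 3 we prove the matrix estimate and the selection principle for weights.

In Section 4 we prove (10) and explain what remains true without symmetry.

In Section 5 we compare (PD) with the linearized problem, and estimate the infimal convolution by an explicit sum.

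In Section 6 we pass to the limit and obtain (10) for (PC), under boundedness and a local viability condition.

In Section 7 we treat time-invariant DSIs on the half-line.

Section 8 contains the lower bounds. A linear discrete model shows that the factor in Section 7 is asymptotically exact. A polyhedral model shows that the factor in (10) must grow at least linearly in $n$.

## 2. Needed facts and standing assumptions

We write $\mathbb B$ for the Euclidean unit ball, $\|M\|$ for the Euclidean operator norm, and $W_C$ for the support function of a set $C$. A set $C$ is *symmetric* if $C=-C$. A *parallelepiped* is a set $\{\sum_jv_jp^j:|v_j|\le1\}$ with linearly independent vectors $p^j$. It may have any dimension, including zero. *Weights* on a finite set $I$ are numbers $\omega_i>0$ with sum $1$.

For (PD), with $T\ge1$ and $D_0=\mathbb R^n$, put

$$\Gamma_t=\{(x,y):x\in D_t,\ y\in F(x,t)\}\quad(0\le t<T),\qquad\Gamma_T=S.$$

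**Condition A.** The sets $\Gamma_0,\dots,\Gamma_T$ are nonempty, compact, convex and symmetric.

No interior points are required, so equality constraints such as $x_0=0$ or $x_0=x_T$ are allowed. If the $\Gamma_t$ are only closed but $\Omega$ is bounded, we may intersect them with a large ball without changing $\Omega$.

**Definition 2.1.** *A tail at time $t<T$ is a sequence $y=(a;y_t,\dots,y_T)$ of vectors in $\mathbb R^n$. It is feasible if $(y_s,y_{s+1})\in\Gamma_s$ for $t\le s<T$ and $(a,y_T)\in S$. The tail of a trajectory $x$ at time $t$ is $(x_0;x_t,\dots,x_T)$.*

We use two known results.

*The Knaster–Kuratowski–Mazurkiewicz lemma* [10]. Let $C_i$, $i\in I$, be closed subsets of the simplex of probability vectors on $I$. If every probability vector $\mu$ belongs to some $C_i$ with $\mu_i>0$, then the sets $C_i$ have a common point.

*The linear-quadratic regulator* [12]. Let the system $x_{t+1}=K_0x_t+B_0u_t$ be controllable, and let $q(x,u)$ be a positive definite quadratic form. The minimum of $\sum_{t\ge0}q(x_t,u_t)$ with $x_0=x$ is a quadratic form $P(x)$, and

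$$P(x)=\min_u\,[q(x,u)+P(K_0x+B_0u)].$$

The minimizing feedback is linear and exponentially stabilizing.

## 3. A matrix estimate and the choice of weights

**Proposition 3.1.** *Let each row and each column of a real matrix $M$ be assigned an integer, called its stage and denoted by $s(\cdot)$. Suppose that for every $t$ the following submatrices have rank at most $n$:*

*(a) the rows of stage $t$ and the columns of stage $t$;*

*(b) the rows of stage $\ge t$ and the columns of stage $<t$.*

*Then for all nonnegative vectors $u,v$*

$$\sum_{s(i)\ge s(j)}|M_{ij}|\,u_iv_j\le(2n+\sqrt n)\,\|M\|\,|u|\,|v|.$$

*Proof.* By homogeneity and continuity we may assume that $\|M\|\le1$ and that $u,v$ are unit vectors with positive entries. Let $u^t,v^t$ be their parts of stage $t$. Each block (a) has Hilbert–Schmidt norm at most $\sqrt n$. Hence the terms with $s(i)=s(j)$ contribute at most $\sqrt n\sum_t|u^t||v^t|\le\sqrt n$.

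Divide $[0,1)$ into consecutive intervals of lengths $u_i^2$, one for each row, in order of increasing stage. Divide a second copy in the same way into intervals of lengths $v_j^2$. On the product of the $i$-th and $j$-th intervals define

$$k(a,b)=\frac{M_{ij}}{u_iv_j}\quad\text{if }s(i)>s(j),$$

and put $k=0$ at all other points of the plane. The remaining terms of the sum add up to

$$\iint|k|=\int_0^2\!\int|k(a,c-a)|\,da\,dc.\tag{11}$$

Fix $c$. As $a$ increases, the row stage at $(a,c-a)$ does not decrease and the column stage does not increase. Consider the points of this segment at which the row stage exceeds the column stage, if there are any. Let $t$ be their least row stage, attained at $a_0$. Those with $a\ge a_0$ have column stage at most that at $a_0$, which is less than $t$. Those with $a<a_0$ have row stage exactly $t$, and so also have column stage less than $t$. Thus all these points belong to one block (b).

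The singular value decomposition of that block gives, on the corresponding rectangle,

$$k(a,b)=\sum_{l=1}^n\sigma_lf_l(a)g_l(b),\qquad0\le\sigma_l\le1,\quad\|f_l\|_{L^2},\|g_l\|_{L^2}\le1.$$

Here $f_l,g_l$ are the step functions obtained by dividing the entries of the singular vectors by $u_i$ and $v_j$, respectively. By the Cauchy–Schwarz inequality the inner integral in (11) is at most $n$. Therefore (11) is at most $2n$. □

**Proposition 3.2.** *Let $g_i$, $i\in I$, be nonnegative continuous functions of the weights $\omega$. Suppose that $\sum_i\omega_ig_i(\omega)\le\lambda$ for all $\omega$, where $\lambda>0$. Then for every $\lambda'>\lambda$ there are weights $\omega$ with $g_i(\omega)\le\lambda'$ for all $i$.*

*Proof.* Fix weights $\bar\omega$ and put $\theta=\lambda/\lambda'$. For a probability vector $\mu$ let $\omega(\mu)=\theta\mu+(1-\theta)\bar\omega$. Then $\sum_i\mu_ig_i(\omega(\mu))\le\lambda'$. Hence $\mu$ lies in one of the closed sets $C_i=\{\mu:g_i(\omega(\mu))\le\lambda'\}$ with $\mu_i>0$. A common point of these sets gives the required weights. □

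## 4. Linearization of first order undivided DSIs

**Theorem 4.1.** *Under Condition A there exist $n\times n$ matrices $K_t,H_t$ and parallelepipeds $U_0,\dots,U_T\subset\mathbb R^n$ with the following properties.*

*(i) Every solution of (9) is feasible for (PD).*

*(ii) Every feasible trajectory satisfies $x_0\in\Lambda_nU_0$, and every feasible tail at time $t$ satisfies*

$$y_{t+1}-K_ty_t-H_ta\in\Lambda_nU_{t+1}.$$

*In particular (10) holds, and $\Omega^{\rm lin}$ is a parallelepiped. If $S$ is a product of two subsets of $\mathbb R^n$, one can take $H_t=0$.*

*Proof.* **Step 1: a family of inner products.** Since $(2n+\sqrt n)^2+n<\Lambda_n$, we can fix $\varepsilon>0$ with

$$(2n+\sqrt n)^2+n<\frac{\Lambda_n}{1+\varepsilon}.\tag{12}$$

Let $L_t$ be the linear span of $\Gamma_t$. Choose nonempty finite families of linear functionals $\ell_i$, $i\in I_t$, such that

$$\Gamma_t\subset\{\xi\in L_t:|\ell_i(\xi)|\le1,\ i\in I_t\}\subset(1+\varepsilon)\Gamma_t.\tag{13}$$

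Let $I$ be the disjoint union of the $I_t$, and give $i\in I_t$ the stage $t$.

Let $X$ be the linear space of sequences with $(x_t,x_{t+1})\in L_t$ for $t<T$ and $(x_0,x_T)\in L_T$. For $i\in I_t$, write $\ell_i(x)$ for the value of $\ell_i$ at the corresponding pair. Any weights $\omega$ on $I$ define an inner product on $X$:

$$\langle x,x'\rangle_\omega=\sum_i\omega_i\,\ell_i(x)\ell_i(x').$$

Similarly, let $Y_t$ be the linear space of tails at time $t$ whose pairs lie in $L_t,\dots,L_T$. The same sum, restricted to stages $\ge t$, is an inner product on $Y_t$.

**Step 2: the innovations basis.** Put

$$X_t=\{x\in X:x_s=0\text{ for }s<t\},\qquad t=0,\dots,T+1.$$

Fix a basis of $X$ adapted to the chain $X_T\subset\dots\subset X_0=X$, and orthonormalize it in this order. We obtain vectors $e^j$, depending continuously on $\omega$, and integers $b(j)\in\{0,\dots,T\}$ independent of $\omega$. The vectors with $b(j)\ge t$ form an orthonormal basis of $X_t$.

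For fixed $t$, the vectors $e^j_t\in\mathbb R^n$ with $b(j)=t$ are linearly independent. Indeed, a combination of these $e^j$ that vanishes at time $t$ belongs to $X_{t+1}$ and is orthogonal to $X_{t+1}$. In particular there are at most $n$ of them.

Let $t<T$. Taking tails identifies $X_{t+1}$ with the kernel of the map $y\mapsto(a,y_t)$ on $Y_t$. The functionals of stage $<t$ vanish on $X_{t+1}$. Hence the inner product of $x\in X$ with an element of $X_{t+1}$ equals the inner product of their tails.

Let $Z_t$ be the orthogonal complement of $X_{t+1}$ in $Y_t$. An element $z\in Z_t$ is determined linearly by $(a,z_t)$. So there are matrices $K_t,H_t$ with $z_{t+1}=K_tz_t+H_ta$ on $Z_t$.

Every $y\in Y_t$ decomposes as $y=z+\sum_{b(j)>t}\langle y,e^j\rangle_\omega e^j$, where $z\in Z_t$ has the same components $a,y_t$ as $y$. Therefore

$$y_{t+1}-K_ty_t-H_ta=\sum_{b(j)=t+1}\langle y,e^j\rangle_\omega\,e^j_{t+1}.\tag{14}$$

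Likewise, for $x\in X$,

$$x_0=\sum_{b(j)=0}\langle x,e^j\rangle_\omega\,e^j_0.\tag{15}$$

**Step 3: an estimate valid for all weights.** Define

$$\beta_j(\omega)=\sum_i\omega_i|\ell_i(e^j)|,\qquad g_i(\omega)=\sum_j\beta_j(\omega)\,|\ell_i(e^j)|.$$

These functions are continuous, $\beta_j>0$, and $\sum_i\omega_ig_i=\sum_j\beta_j^2$.

Consider the matrix $M_{ij}=\sqrt{\omega_i}\,\ell_i(e^j)$, with columns restricted to $b(j)\ge1$, and give column $j$ the stage $b(j)-1$. The columns are orthonormal, so $\|M\|\le1$. Moreover $M_{ij}=0$ when $s(i)<s(j)$.

Each stage has at most $n$ columns, which gives hypothesis (a) of Proposition 3.1. For (b), let $x$ be a combination of the $e^j$ with $1\le b(j)\le t$. Then $x_0=0$. If $t<T$, the tail of $x$ at time $t$ lies in $Z_t$, so it is determined by $x_t$. If $t=T$, the functionals of stage $T$ depend only on $x_T$. In both cases the rank is at most $n$.

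Apply Proposition 3.1 with $u_i=\sqrt{\omega_i}$ and $v_j=\beta_j$. It gives

$$\sum_{b(j)\ge1}\beta_j^2\le(2n+\sqrt n)\Big(\sum_{b(j)\ge1}\beta_j^2\Big)^{1/2}.$$

For each of the at most $n$ indices with $b(j)=0$, the Cauchy–Schwarz inequality gives $\beta_j\le1$. Consequently

$$\sum_i\omega_ig_i(\omega)\le(2n+\sqrt n)^2+n.$$

**Step 4: the choice of weights.** By (12) and Proposition 3.2 there are weights with $g_i\le\Lambda_n/(1+\varepsilon)$ for all $i$. Fix them, and set

$$U_t=\Big\{\Lambda_n^{-1}\sum_{b(j)=t}v_je^j_t:\ |v_j|\le\beta_j\Big\}.$$

By (14) and (15), the solutions of (9) are exactly the sequences

$$x=\Lambda_n^{-1}\sum_jv_je^j,\qquad|v_j|\le\beta_j.$$

They form a parallelepiped in $X$. For each of them $|\ell_i(x)|\le g_i/\Lambda_n\le1/(1+\varepsilon)$, so $x$ is feasible by (13). This proves (i).

For a feasible trajectory, or a feasible tail, all the values $|\ell_i|$ are at most $1$. Each coefficient in (14) and (15) is therefore at most $\beta_j$ in absolute value. This proves (ii).

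If $S=S_0\times S_1$, choose each functional of stage $T$ to depend on one factor only. Then $(a;0,\dots,0)\in Z_t$ for every $a$ in the span of $S_0$. So $z_{t+1}$ depends only on $z_t$ for $z\in Z_t$, and we may take $H_t=0$. □

**Corollary 4.1.** *Let the $\Gamma_t$ be compact and convex, but not necessarily symmetric. Let $\tilde x$ be feasible, and let $\tilde\xi_t\in\Gamma_t$ be its pairs. There is a system (9) such that*

$$\Omega^{\rm lin}\subset(\Omega-\tilde x)\cap(\tilde x-\Omega)\subset\Lambda_n\Omega^{\rm lin}.$$

*If, in addition, $\Gamma_t-\tilde\xi_t\subset\sigma(\tilde\xi_t-\Gamma_t)$ for all $t$ and some $\sigma\ge1$, then $\Omega\subset\tilde x+\sigma\Lambda_n\Omega^{\rm lin}$.*

*Proof.* Apply Theorem 4.1 to the sets $(\Gamma_t-\tilde\xi_t)\cap(\tilde\xi_t-\Gamma_t)$. Under the additional assumption they contain $\sigma^{-1}(\Gamma_t-\tilde\xi_t)$. □

**Remark 4.1.** A finite $\sigma$ exists whenever each $\tilde\xi_t$ lies in the relative interior of $\Gamma_t$, which is a nondegeneracy condition of the kind used in [14]. Some restriction on asymmetry is necessary. The scalar inclusion $0\le x_0\le\dots\le x_T\le1$ defines a simplex. Suppose that $\tilde x+\Pi\subset\Omega\subset\tilde x+\lambda\Pi$ with $\Pi$ symmetric. Then each of the $T+2$ barycentric coordinates $p$ of $\tilde x$ satisfies $1-p\le\lambda p$. Summing gives $\lambda\ge T+1$.

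## 5. On duality for the linearized problem

The system (9) depends only on the constraints, so it serves for all cost functions at once. For $c=(c_0,\dots,c_T)$ define adjoint variables by

$$x_T^*=c_T,\qquad x_t^*=K_t^\top x_{t+1}^*+c_t\quad(0<t<T),$$
$$x_0^*=K_0^\top x_1^*+c_0+\sum_{t=0}^{T-1}H_t^\top x_{t+1}^*.$$

**Theorem 5.1.** *Assume Condition A, and let (9) be the system of Theorem 4.1.*

*(i) Let $f$ be finite and convex, and let $\rho$ and $\rho^{\rm lin}$ be the minima of $f(x_0,x_T)$ over $\Omega$ and $\Omega^{\rm lin}$. Then*

$$f(0,0)-\rho^{\rm lin}\le f(0,0)-\rho\le\Lambda_n\big(f(0,0)-\rho^{\rm lin}\big).$$

*(ii) For every $c$,*

$$\sum_{t=0}^TW_{U_t}(x_t^*)\le W_\Omega(c)\le\Lambda_n\sum_{t=0}^TW_{U_t}(x_t^*).$$

*Proof.* The first inequality in (i) follows from $\Omega^{\rm lin}\subset\Omega$. If $x$ is optimal in $\Omega$, then $x/\Lambda_n\in\Omega^{\rm lin}$. By convexity its cost is at most $f(0,0)+(\rho-f(0,0))/\Lambda_n$, which gives the second.

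For (ii), put $u_0=x_0$ and $u_{t+1}=x_{t+1}-K_tx_t-H_tx_0$. Summation by parts gives $\sum_t\langle c_t,x_t\rangle=\sum_t\langle x_t^*,u_t\rangle$. On $\Omega^{\rm lin}$ the $u_t$ range independently over the $U_t$, so $W_{\Omega^{\rm lin}}(c)=\sum_tW_{U_t}(x_t^*)$. Now use (10). □

The function $W_\Omega$ is the one treated by infimal convolution in [14, Section 6]. Up to the factor $\Lambda_n$, it is therefore given by one linear backward recursion, with no multipliers for the state or endpoint constraints.

## 6. Linearization of the continuous problem (PC)

In this section $\Omega$ is the feasible set of (PC). Let $E$ be the linear span of the projection of $S$ onto its first factor.

**Condition B.**

(i) The sets $\operatorname{gph}F(\cdot,t)$, $D(t)$ and $S$ are nonempty, closed, convex and symmetric.

(ii) There are $R>0$ and $m\in L^1(0,T)$ such that $D(t)\subset R\mathbb B$, and $F(x,t)\subset m(t)\mathbb B$ for $x\in D(t)$.

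(iii) For each $\tau<T$ there is $\delta\in(0,R]$ with the following property. Whenever $s\in[0,\tau]$, $a\in E$, $b\in\mathbb R^n$ and $|a|,|b|\le\delta$, there is a solution $y$ of (2), (4) on $[s,T]$ with $y(s)=b$ and $(a,y(T))\in S$.

For example, (iii) holds for a controllable time-invariant linear system whose state and control constraint sets are fixed neighbourhoods of the origin. In that case $S$ may be any set allowed by (i), including the periodicity condition.

Under (i) and (ii), the solutions of (2), (4) on any subinterval form a convex symmetric set that is compact in the uniform norm. This is the usual consequence of the theorems of Arzelà–Ascoli, Dunford–Pettis and Mazur; see [1].

**Theorem 6.1.** *Under Condition B there exist:*

- *matrix functions $A,H$, integrable on $[0,\tau]$ for every $\tau<T$;*
- *a compact convex symmetric set $U_*$;*
- *a measurable family of compact convex symmetric sets $U(t)\subset m(t)\mathbb B$,*

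*with the following property. Every solution of*

$$x(0)\in U_*,\qquad x'(t)\in A(t)x(t)+H(t)x(0)+U(t)\quad\text{a.e. on }[0,T)\tag{16}$$

*extends continuously to $[0,T]$, and the set $\Omega^{\rm lin}$ of these extensions satisfies*

$$\Omega^{\rm lin}\subset\Omega\subset\Lambda_n\Omega^{\rm lin}.$$

*Proof.* **Step 1: discretization.** Let $N$ be a power of $2$. Put $h=T/N$, $t_k=kh$ and $m_k=\int_{t_k}^{t_{k+1}}m$. For $k<N$, let $\Gamma_k$ be the set of pairs of endpoints of solutions of (2), (4) on $[t_k,t_{k+1}]$. Let $\Gamma_N=S\cap(R\mathbb B\times R\mathbb B)$.

These sets satisfy Condition A. By concatenation, the feasible discrete trajectories are exactly the restrictions of elements of $\Omega$ to the grid. Take $K_k,H_k,U_k$ from Theorem 4.1. Since $U_0\subset E$ and all feasible initial points lie in $E$, we may assume that $H_k=0$ on $E^\perp$.

If $u\in U_{k+1}$, then $(0,u)\in\Gamma_k$ by Theorem 4.1(i). Hence $U_{k+1}\subset m_k\mathbb B$.

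Let $t_k\le\tau$. Apply Theorem 4.1(ii) to the feasible tails supplied by Condition B(iii). This gives

$$|(K_k-I)b+H_ka|\le(1+\Lambda_n)m_k\qquad(a\in E,\ |a|,|b|\le\delta),$$

and therefore

$$\|K_k-I\|,\ \|H_k\|\le(1+\Lambda_n)m_k/\delta.\tag{17}$$

**Step 2: the limit system.** On $[t_k,t_{k+1})$ define

$$A^N=\frac{K_k-I}{h},\qquad H^N=\frac{H_k}{h},\qquad U^N=\frac{U_{k+1}}{h},\qquad m^N=\frac{m_k}{h}.$$

Write $U_*^N$ for the set $U_0$ of this grid. Since $m^N\to m$ in $L^1$, the bounds above give uniform integrability. A diagonal argument yields a subsequence along which:

- $A^N\to A$ and $H^N\to H$ weakly in $L^1(0,\tau)$ for every $\tau<T$;
- $U_*^N\to U_*$ in the Hausdorff metric;
- $W_{U^N(\cdot)}(p)\to\sigma(\cdot,p)$ weakly in $L^1(0,T)$ for every rational vector $p$.

Linear inequalities are preserved by weak limits. So, for almost every $t$, the function $\sigma(t,\cdot)$ is even and sublinear over the rationals, and is bounded by $m(t)|p|$. It extends to the support function of a compact convex symmetric set $U(t)\subset m(t)\mathbb B$, measurable in $t$.

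**Step 3: the outer inclusion.** Let $x\in\Omega$. The step functions

$$h^{-1}\big(x(t_{k+1})-K_kx(t_k)-H_kx(0)\big)$$

take values in $\Lambda_nU^N(t)$. They converge weakly to $x'-Ax-Hx(0)$ in every $L^1(0,\tau)$. Testing against rational vectors $p$ shows that the limit belongs to $\Lambda_nU(t)$ almost everywhere. Also $x(0)\in\Lambda_nU_*$. Hence $x/\Lambda_n$ solves (16).

**Step 4: the inner inclusion.** Let $x$ solve (16), and put $u=x'-Ax-Hx(0)$. For each fixed dyadic interval $J$, the sets

$$\sum_{[t_k,t_{k+1})\subset J}U_{k+1}$$

converge in the Hausdorff metric to the set with support function $\int_J\sigma(t,\cdot)\,dt$. That set contains $\int_Ju$.

Let the dyadic partition be refined sufficiently slowly as $N\to\infty$. We can then choose step functions $u^N(t)\in U^N(t)$, constant on the cells of the grid, whose integrals over the intervals of this partition differ from those of $u$ by a total amount tending to zero. By uniform integrability, $\int_0^tu^N\to\int_0^tu$ uniformly in $t$. Choose also $x_0^N\in U_*^N$ with $x_0^N\to x(0)$.

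By Theorem 4.1(i), the solution of (9) with initial point $x_0^N$ and inputs $hu^N$ is the restriction of some $y^N\in\Omega$. If $\bar y^N(t)=y^N(t_k)$ on $[t_k,t_{k+1})$, then

$$y^N(t_k)=x_0^N+\int_0^{t_k}\big(A^N\bar y^N+H^Nx_0^N+u^N\big)\,dt.$$

A further subsequence of $y^N$ converges uniformly to some $y\in\Omega$. Passing to the limit gives $y(0)=x(0)$ and $y'=Ay+Hx(0)+u$ on $[0,T)$. This linear equation has a unique solution, so $x=y$ on $[0,T)$. □

**Remark 6.1.** By (17), $A$ and $H$ are integrable on all of $[0,T]$ if $\delta$ can be chosen independently of $\tau$. Theorem 5.1(i) uses only (10), so it also holds for (PC) under Condition B.

## 7. Time-invariant DSIs

For $\Gamma\subset\mathbb R^{2n}$, let $\Omega_\infty$ be the set of sequences with $x_0=0$ and $(x_t,x_{t+1})\in\Gamma$ for all $t\ge0$. For a matrix $K$ and a set $U$, let $\Omega_\infty(K,U)$ be the set of solutions of

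$$x_0=0,\qquad x_{t+1}\in Kx_t+U,\quad t\ge0.$$

**Theorem 7.1.** *If $\Gamma$ is nonempty, compact, convex and symmetric, there are a matrix $K$ and a parallelepiped $U$ such that*

$$\Omega_\infty(K,U)\subset\Omega_\infty\subset\Lambda_n\,\Omega_\infty(K,U).$$

*Proof.* Let $L$ be the span of $\Gamma$, and choose $\varepsilon$ and $\ell_i$ as in (12), (13). Let $\mathcal X$ be the space of sequences with $x_0=0$ and $(x_t,x_{t+1})\in L$ for all $t$. Since $\mathcal X$ is invariant under delay, the values taken by its elements form a subspace $V$. If $V=\{0\}$, take $U=\{0\}$.

Otherwise, each point of $V$ has a successor in $V$. Choose a linear map $K_0:V\to V$ with graph in $L$, and an injective matrix $B_0$ with range $\{y\in V:(0,y)\in L\}$. Then $\mathcal X$ consists of the solutions of $x_{t+1}=K_0x_t+B_0u_t$ with $x_0=0$. This system is controllable on $V$.

For weights $\omega$, let $q(x,y)=\sum_i\omega_i\ell_i(x,y)^2$. This form is positive definite on $L$. Let $P$ be the value of the corresponding regulator and $K$ its closed-loop matrix. Let $G$ be the matrix of the form $u\mapsto q(0,B_0u)+P(B_0u)$, and put $B=B_0G^{-1/2}$. Completing the square gives

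$$q(x,y)+P(y)-P(x)=|v|^2\qquad\text{for }x\in V,\ y=Kx+Bv.\tag{18}$$

For each $x$, the value $P(x)$ is finite and concave in $\omega$, hence continuous. So $K$ and $B$ are continuous in $\omega$.

Let $e^{j,s}$ be the response of $x_{t+1}=Kx_t+Bv_t$, $x_0=0$, to a unit impulse in the $j$-th input at time $s$. It decays exponentially. Polarize (18) and sum over $t$. For every bounded $x\in\mathcal X$, with inputs $v_t$, we obtain

$$(v_s)_j=\sum_{t\ge0}\sum_i\omega_i\,\ell_i(x_t,x_{t+1})\,\ell_i(e^{j,s}_t,e^{j,s}_{t+1}).\tag{19}$$

In particular, the $e^{j,s}$ are orthonormal for the inner product on the right. Define

$$m_{ij}=\sum_{t\ge0}|\ell_i(e^{j,0}_t,e^{j,0}_{t+1})|,\qquad\beta_j=\sum_i\omega_im_{ij},\qquad g_i=\sum_jm_{ij}\beta_j.$$

These are continuous in $\omega$, because the exponential decay is locally uniform.

Consider the matrix with entries $\sqrt{\omega_i}\,\ell_i(e^{j,s}_t,e^{j,s}_{t+1})$, with rows $(i,t)$ of stage $t$ and columns $(j,s)$ of stage $s$, where $0\le s,t<N$. It has norm at most $1$ and vanishes for $t<s$. There are at most $n$ columns of each stage, and each block (b) factors through the state $x_t$.

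Apply Proposition 3.1 with $u_{(i,t)}=\sqrt{\omega_i}$ and $v_{(j,s)}=\beta_j$. Divide by $N$ and let $N\to\infty$. This yields

$$\sum_i\omega_ig_i=\sum_j\beta_j^2\le(2n+\sqrt n)^2.$$

By Proposition 3.2, choose $\omega$ with all $g_i\le\Lambda_n/(1+\varepsilon)$. Put $U=\{\Lambda_n^{-1}Bv:|v_j|\le\beta_j\}$, and extend $K$ arbitrarily to $\mathbb R^n$.

Every element of $\Omega_\infty(K,U)$ satisfies $|\ell_i(x_t,x_{t+1})|\le g_i/\Lambda_n$, so it is feasible. Every element of $\Omega_\infty$ is bounded, so (19) gives $|(v_s)_j|\le\beta_j$. □

## 8. Sharpness in some optimal control problems

### 8.1. Linear discrete problem

Let $\eta>0$ be small and put $a_l=1-\eta^{2l}$ for $l=1,\dots,n$. Consider the unstable system with one control $z$:

$$x^l_{t+1}=a_l^{-1}\big(x_t^l-(1-a_l)z_t\big),\qquad|z_t|\le1,\quad|x_t^l|\le1.\tag{20}$$

Its admissible pairs $(x_t,x_{t+1})$ form a compact convex symmetric set $\Gamma$. Widely separated time scales are also the mechanism behind the sharpness of the inequality in [3].

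**Theorem 8.1.** *For (20), suppose that a matrix $K$ and a compact convex symmetric set $U$ satisfy*

$$\Omega_\infty(K,U)\subset\Omega_\infty\subset\lambda\,\Omega_\infty(K,U).$$

*Then $\lambda\ge(1-o(1))(2n+1)^2$ as $\eta\to0$, uniformly in $K$ and $U$. Hence the best factor in Theorem 7.1 lies between $(2n+1)^2$ and $(2n+\sqrt n+1)^2$.*

*Proof.* Put $h_l(i)=(1-a_l)a_l^i$ for $i\ge0$. A bounded solution of (20) satisfies

$$x_t^l=\sum_{i\ge0}h_l(i)z_{t+i}.$$

The elements of $\Omega_\infty$ therefore correspond to the sequences $|z_t|\le1$ with $\sum_ia_l^iz_i=0$ for all $l$.

For large $t_0$, the values $z_t\in[-1,1]$, $t\ge t_0$, can be prescribed arbitrarily. Indeed, the $n$ conditions can be met by taking $z_t=0$ for $n\le t<t_0$ and solving a Vandermonde system for small $z_0,\dots,z_{n-1}$. In particular, the states occurring in $\Omega_\infty$ span $\mathbb R^n$. So do those occurring in $\Omega_\infty(K,U)$.

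The first inclusion now shows that the graph of $K$ and the set $\{0\}\times U$ lie in the span of $\Gamma$. Thus $\Omega_\infty(K,U)$ is obtained from the equations in (20) by setting

$$z_t=\langle k,x_t\rangle+v_t,\qquad|v_t|\le\beta,$$

for some $k\in\mathbb R^n$ and $\beta>0$.

Let $\varphi_t$ be the response of $z$ to a unit impulse in $v_0$, and let $h_0=(1,0,0,\dots)$. The two inclusions give

$$\beta\sum_t|\varphi_t|\le1,\qquad\lambda\beta\ge\Big\|h_0-\sum_{l=1}^nk_lh_l\Big\|_{\ell^1}.$$

Each $h_l$ has $\ell^1$ norm $1$. For $l\ge1$, all but $o(1)$ of its mass lies in the range $\eta^{1-2l}\le i<\eta^{-1-2l}$. These ranges are disjoint and exclude $0$. Hence

$$\lambda\ge(1-o(1))\Big(1+\sum_l|k_l|\Big)\sum_t|\varphi_t|.\tag{21}$$

Let $\varphi(\zeta)=\sum_t\varphi_t\zeta^t$. The states of the impulse response are bounded, so their generating functions $\hat x^l$ are analytic in the unit disc. They satisfy

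$$(\zeta-a_l)\hat x^l=(1-a_l)\zeta\varphi,\qquad\varphi=1+\sum_lk_l\hat x^l.$$

Consequently $\varphi(a_l)=0$ for every $l$, and $\varphi\psi=1$, where

$$\psi(\zeta)=1-\sum_lk_lr_l(\zeta),\qquad r_l(\zeta)=\frac{(1-a_l)\zeta}{\zeta-a_l}.$$

Thus $\psi$ has no zeros on $[0,1]$ and has a simple pole at every $a_l$.

Put $\zeta_0=0$, $\zeta_n=1$, and $\zeta_l=1-\eta^{2l+1}$ for $0<l<n$. Then $\zeta_{l-1}<a_l<\zeta_l$, so the signs of $\psi(\zeta_l)$ alternate. Let $c_0=\dots=c_{n-1}=2$ and $c_n=1$.

The variation of $\varphi$ on $[0,1]$ is at most $\sum_{t\ge1}|\varphi_t|$. Since $\varphi(0)=1$ and $\varphi$ vanishes at the $a_l$,

$$\sum_t|\varphi_t|\ge\sum_{l=0}^nc_l|\varphi(\zeta_l)|.$$

Next, $r_j(\zeta_l)\to1$ for $j\le l$ and $r_j(\zeta_l)\to0$ for $j>l$. Using $\psi(0)=1$ and the alternation of signs, we obtain

$$\sum_{l=0}^nc_l|\psi(\zeta_l)|=1+\sum_{l=1}^n|\psi(\zeta_l)-\psi(\zeta_{l-1})|\le(1+o(1))\Big(1+\sum_l|k_l|\Big).$$

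Insert the last two estimates into (21). Since $\varphi\psi=1$, the Cauchy–Schwarz inequality gives

$$\lambda\ge(1-o(1))\Big(\sum_lc_l\Big)^2=(1-o(1))(2n+1)^2.\qquad\square$$

### 8.2. The polyhedral problem

Let the data of (PD) be symmetric polytopes

$$\Gamma_t=\{\xi\in L_t:|\ell_i(\xi)|\le1,\ i\in I_t\},$$

and keep the notation of the proof of Theorem 4.1. For $d\in\mathbb R^I$, let $x_\omega(d)$ minimize $\sum_i\omega_i(\ell_i(x)-d_i)^2$ over $X$. Define $P_\omega d=(\ell_i(x_\omega(d)))_{i\in I}$, and let $\|P_\omega\|_\infty$ be the norm of this projection for the maximum norm on $\mathbb R^I$.

**Theorem 8.2.**

*(i) There are weights with $\|P_\omega\|_\infty\le11n$. For these weights and every $d$, the least squares solution $x_\omega(d)$ minimizes $\max_i|\ell_i(x)-d_i|$ over $X$ up to the factor $11n+1$.*

*(ii) For $T=4^n-1$ there are symmetric polyhedral data such that $\|P_\omega\|_\infty\ge n/3$ for all weights. For the same data, every parallelepiped $\Pi$ with $\Pi\subset\Omega\subset\lambda\Pi$ has $\lambda\ge n/3$.*

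*Proof.* (i) Let $M_{ij}=\sqrt{\omega_i}\,\ell_i(e^j)$, now including the columns with $b(j)=0$. Then $Q=MM^\top$ is an orthogonal projection. The absolute row sums of $P_\omega$ are

$$g_i(\omega)=\sum_{i'}|Q_{ii'}|\sqrt{\omega_{i'}/\omega_i}.$$

The rows of $M$ of any one stage have rank at most $2n$. An entry $Q_{ii'}$ with $s(i)\ge t>s(i')$ involves only columns of $M$ with $b(j)\le t$. On the rows of stage $\ge t$, those columns have rank at most $2n$, by Step 3 of the proof of Theorem 4.1.

Proposition 3.1, with $2n$ in place of $n$, and the symmetry of $Q$ give

$$\sum_i\omega_ig_i\le2(4n+\sqrt{2n})<11n.$$

Proposition 3.2 supplies the weights. The last assertion follows because $I-P_\omega$ annihilates every vector $(\ell_i(x))_i$ with $x\in X$.

(ii) We realize as a DSI the space of alternate Haar levels, which Dilworth, Kutzarova and Ostrovskii [7] used for diamond graphs.

Identify $0,\dots,T$, in order, with the leaves of a binary tree of depth $2n$. The Haar function of an internal node equals $1$ on the leaves below its left child, $-1$ on those below its right child, and $0$ elsewhere. Let $\mathcal L$ be the span of the Haar functions of levels $0,2,\dots,2n-2$.

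Let $x_t^l$ represent the coefficient at the ancestor of $t$ of level $2l-2$, and let $\epsilon_l(t)$ be the value of that Haar function at $t$. Require $x_{t+1}^l=x_t^l$ whenever $t$ and $t+1$ share this ancestor. At all times impose

$$\Big|\sum_l\epsilon_l(t)x_t^l\Big|\le1,\qquad|x_t^l|\le1,$$

placing the constraints at times $0$ and $T$ in $S$. The bounds on the coefficients follow from the first family of constraints along a whole trajectory; they are included to make the data compact. The space $X$, with unit ball $\Omega$, is thus isometric to $\mathcal L$ with the maximum norm.

Suppose that $\|P_\omega\|_\infty\le\lambda$, or that $\Pi\subset\Omega\subset\lambda\Pi$. In either case the identity of $\mathcal L$ factors through some $\ell^\infty_m$ with product of norms at most $\lambda$. Extend the first factor coordinatewise by the Hahn–Banach theorem. This produces a projection of $\ell^\infty_{T+1}$ onto $\mathcal L$ of norm at most $\lambda$.

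Average this projection over the automorphisms of the tree. They preserve $\mathcal L$, and any two leaves are exchanged by one of them. The average is therefore a symmetric matrix, so it is the orthogonal projection onto $\mathcal L$.

Consider the kernel of the orthogonal projection at the leaf $0$, with respect to the uniform probability measure. For even $r\le2n-2$, the leaves whose last common ancestor with $0$ has level $r$ have measure $2^{-r-1}$. On them the kernel equals

$$-2^r+\sum_{r'<r,\ r'\text{ even}}2^{r'}=-2^r+\frac{2^r-1}{3}.$$

Each of these $n$ disjoint sets contributes at least $1/3$ to the norm. Hence $\lambda\ge n/3$. □

**Remark 8.1.** The leading term in Theorem 7.1 and the order in Theorem 8.2(i) are exact. For the time-varying systems of Theorem 4.1 we have proved only that the best factor lies between $n/3$ and $\Lambda_n$. The weights come from a fixed point argument, and we give no efficient algorithm for finding them.
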